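\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{Synchronization performance of proportionally rated
power networks: short proofs of the decomposition and its metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paganini and Mallada studied the step response of a connected,
linearized power network whose machines are stable, strictly positive
real, and scaled copies of one representative machine. They split it
into a system frequency and a decaying residual. For swing and
first-order turbine models they then obtained closed forms for the
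Nadir, the maximal rate of change of frequency (RoCoF) and the
synchronization cost. We give shorter, self-contained proofs under the
same hypotheses.

The decomposition is read directly from the power balance. For the
turbine model, the RoCoF follows from one energy inequality, which needs
no under-damping condition. In the under-damped case, with a nonzero net
disturbance, the Nadir strictly decreases with inertia because its
derivative is minus the integral of a positive function. The cross terms
of the cost, previously found by computer algebra, come from a
$3\times3$ system solved by hand. For machines that are stable and
strictly positive real but not proportional, one matrix identity gives
both the steady state and the high-connectivity limit on compact sets of
the closed right half-plane.
\end{abstract}

\section{Introduction}\label{sec.intro}

After a sudden power imbalance, the bus frequencies of an AC grid drift
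together and also oscillate against each other. Operators describe the
drift by its largest excursion (Nadir) and its largest slope (RoCoF).
The oscillation is naturally described by its energy. To see how inertia
and damping affect these quantities, one first has to separate the two
motions.

Paganini and Mallada \cite{PM}, following their conference paper
\cite{PM17}, did so for machines whose dynamics are proportional to their
ratings. Their main result is a decomposition of the step response
together with closed forms for the three metrics. It is not displayed as
a single theorem. It consists of equations (14)--(16) and
Propositions~2--6 of \cite{PM}, and is complemented by a study of
non-proportional machines in their Section~VI.\footnote{All numbers refer
to the arXiv version of \cite{PM}.}

The later work we know of keeps the original method. Jiang, Pates and
Mallada \cite{JPM} add inverters to the same diagonalization. They find
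the cross terms of the cost too cumbersome to use and work with bounds
instead. Ogbonna, Bindel and Anderson \cite{OBA} repeat the
diagonalization for identical swing machines. Min, Pates and Mallada
\cite{MPM21,MPM23} treat general non-proportional machines, by inverting
a partitioned matrix and estimating its blocks.

This paper proves the main result of \cite{PM} again, at full strength
and without using any statement from these works. The arguments change as
follows.
\begin{enumerate}
\item \emph{Decomposition and cost.} We pair the power balance with the
generalized eigenvectors of the network. This is classical modal analysis
\cite{Rayleigh} and rests on the same spectral fact as \cite{PM}. The
saving here is modest: the loop transformations and the separate
identification of the center of inertia disappear.

\item \emph{Nadir and inertia.} In \cite{PM} the formula for the
under-damped Nadir is differentiated with the help of two lemmas, and in
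one parameter range the sign of the result is asserted without argument.
We do not differentiate the formula. The derivative is minus a
convolution of the impulse response with itself, over an interval where
that response is positive.

\item \emph{RoCoF.} In \cite{PM} the extrema of the impulse response are
located and compared, in the under-damped case. We replace this by one
energy inequality, valid in every damping regime.

\item \emph{Inner products.} For the turbine model, \cite{PM} solves nine
linear equations by computer algebra and obtains a denominator with 54
terms. We reduce the problem to three equations and solve them by hand.
The swing model is a special case.

\item \emph{Non-proportional machines.} One identity replaces the
perturbation loop of \cite{PM} and the block inversion of
\cite{MPM21,MPM23}.
\end{enumerate}

The tools are standard. The energy in item 3 is the usual storage function
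of a machine with a first-order turbine; see \cite{TDP} for this
passivity viewpoint. Item 2 uses the sensitivity equation of an ODE
\cite[Sec.~3.3]{Khalil}. Item 4 uses the old device of multiplying an ODE
by derivatives of a solution and integrating. The projector in item 5 is
familiar from deflation in numerical linear algebra \cite{Nicolaides}.
Our contribution is to apply them to these statements.

Section~\ref{sec.prelim} fixes the model and Section~\ref{sec.diag}
proves the decomposition. Sections~\ref{sec.swing} and \ref{sec.turbine}
evaluate the metrics for the two machine models.
Section~\ref{sec.nonprop} drops proportionality and
Section~\ref{sec.concl} concludes. The proofs for the two machine models
are in the appendices.

\section{Preliminaries}\label{sec.prelim}

There are $n\ge2$ buses. The machine at bus $i$ has a proper, real
rational transfer function $g_i(s)$ from net power to frequency deviation
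$w_i$. The linearized network draws the power $Lw/s$. Its Laplacian $L$
is real, symmetric and positive semidefinite, with
$\ker L=\operatorname{span}\{\one\}$. With a disturbance $u$ and zero
initial state, the power balance is
\begin{equation}\label{eq.balance}
\Big(Z(s)+\frac{L}{s}\Big)w(s)=u(s),\qquad
Z(s):=\diag\Big(\frac1{g_i(s)}\Big).
\end{equation}
We write $\mathbb C_+=\{s:\re s\ge0\}$ and
$\ip{a}{b}=\int_0^\infty a(t)b(t)\,dt$. A signal and its Laplace
transform share a symbol.

\begin{example}[Swing dynamics]\label{ex.swing}
With inertia $m_i>0$ and damping $d_i>0$,
\[
1/g_i(s)=m_is+d_i .
\]
\end{example}

\begin{example}[Turbine dynamics]\label{ex.turbine}
With, in addition, a time constant $\tau_i>0$ and an inverse droop
$\rho_i>0$ (written $r_i^{-1}$ in \cite{PM}),
\[
1/g_i(s)=m_is+d_i+\frac{\rho_i}{\tau_is+1}.
\]
\end{example}

\begin{assumption}\label{ass.spr}
Each $g_i$ has no poles in $\mathbb C_+$, and
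$\re g_i(\mathrm j\omega)>0$ for all real $\omega$.
\end{assumption}

Both examples satisfy this, since there $\re(1/g_i)\ge d_i$ on
$\mathbb C_+$. In general, Assumption~\ref{ass.spr} makes $\re g_i$ the
Poisson integral of its positive boundary values. Hence $1/g_i$ is finite
on $\mathbb C_+$ and
\begin{equation}\label{eq.pos}
\re\big(1/g_i(s)\big)>0,\qquad s\in\mathbb C_+ .
\end{equation}

\section{Decomposition for proportional machines}\label{sec.diag}

\begin{assumption}[Proportionality]\label{ass.prop}
There are ratings $f_i>0$ and a representative machine $g_0$ with
$g_i=g_0/f_i$ for every $i$.
\end{assumption}

In the examples this holds when $m_i=f_im$, $d_i=f_id$, $\rho_i=f_i\rho$
and $\tau_i=\tau$.

\subsection{Modes}

Let $F=\diag(f_i)$. The operator $F^{-1}L$ is self-adjoint for the inner
product $x^TFy$. So there is a real basis $x_0,\dots,x_{n-1}$,
orthonormal for that inner product, with
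\[
Lx_k=\lambda_kFx_k,\qquad 0=\lambda_0<\lambda_1\le\dots\le\lambda_{n-1},
\]
and $x_0=\one/\sqrt{\sum_if_i}$. Define
\begin{equation}\label{eq.hk}
h_k(s):=\frac{1}{s/g_0(s)+\lambda_k},\qquad \gamma_{kl}:=x_k^Tx_l .
\end{equation}
In particular $h_0(t)$ is the unit step response of $g_0$. In the
notation of \cite{PM}, $h_k$ is $\tilde h_k$, the vectors $F^{1/2}x_k$ are
the columns of $V$, and $(\gamma_{kl})_{k,l\ge1}$ is $\Gamma$.

\subsection{Step response and synchronization cost}

Apply the step $u(s)=u_0/s$ with $u_0\in\mathbb R^n$, and put
\[
\bar u:=\frac{\sum_iu_{0i}}{\sum_if_i},\qquad z_k:=x_k^Tu_0 .
\]
The \emph{system frequency} and the \emph{residual} are
\[
\bar w:=\frac{\sum_if_iw_i}{\sum_if_i},\qquad \tilde w:=w-\bar w\one .
\]
When $m_i=f_im$, the signal $\bar w$ is the frequency of the center of
inertia.

\begin{theorem}[{\cite[(14)--(16), Prop.~2]{PM}}]\label{thm.main}
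Under Assumptions~\ref{ass.spr} and \ref{ass.prop},
\begin{equation}\label{eq.decomp}
\bar w(t)=\bar u\,h_0(t),\qquad
\tilde w(t)=\sum_{k\ge1}z_kh_k(t)\,x_k .
\end{equation}
Thus $\bar w$ does not depend on $L$. The residual decays exponentially,
and its energy, the synchronization cost, is
\begin{equation}\label{eq.cost}
\|\tilde w\|_2^2=\sum_{k,l\ge1}z_kz_l\,\gamma_{kl}\ip{h_k}{h_l}.
\end{equation}
\end{theorem}

\begin{proof}
Here $Z=F/g_0$. Multiplying \eqref{eq.balance} by $s\,x_k^T$ gives
\[
(s/g_0+\lambda_k)\,x_k^TFw=z_k .
\]
So the $k$-th coordinate of $w$ in our basis is $z_kh_k$. For $k=0$ this
says $\bar w=\bar uh_0$, and the remaining coordinates make up $\tilde w$.

Let $k\ge1$. The function $s/g_0+\lambda_k$ has no zero in $\mathbb C_+$:
it equals $\lambda_k$ at $s=0$, and elsewhere $1/g_0+\lambda_k/s$ has
positive real part by \eqref{eq.pos}. So the strictly proper function
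$h_k$ is stable. Integrating $|\tilde w(t)|^2$ gives \eqref{eq.cost}.
\end{proof}

If $u_0$ is random with $\mathbb E[u_0u_0^T]=\Sigma$, the mean cost is
obtained by replacing $z_kz_l$ with $x_k^T\Sigma x_l$ in \eqref{eq.cost}.
For identical machines we may take $F=I$, and only the terms $k=l$ remain.

By Theorem~\ref{thm.main}, the Nadir $\|\bar w\|_\infty$ and the RoCoF
$\|\dot{\bar w}\|_\infty$ are determined by $\bar u$ and $h_0$, and the
cost needs only the numbers $\ip{h_k}{h_l}$. We now evaluate these.

\section{The swing model}\label{sec.swing}

Let $1/g_0=ms+d$ with $m,d>0$. Then $h_0(t)=(1-e^{-dt/m})/d$. The system
frequency moves monotonically to $\bar u/d$, and
\[
\|\bar w\|_\infty=|\bar u|/d,\qquad \|\dot{\bar w}\|_\infty=|\bar u|/m .
\]
The cost is given by the following formula, proved in
Appendix~\ref{app.ip}.

\begin{proposition}[{\cite[Prop.~3]{PM}}]\label{prop.swing}
For the swing model and $k,l\ge1$,
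\begin{equation}\label{eq.ipswing}
\ip{h_k}{h_l}=
\frac{2d}{m(\lambda_k-\lambda_l)^2+2d^2(\lambda_k+\lambda_l)} .
\end{equation}
\end{proposition}

The diagonal values $1/(2d\lambda_k)$ do not involve $m$. As $m\to0$ the
right side tends to $1/(d(\lambda_k+\lambda_l))$. As $m\to\infty$ it tends
to zero if $\lambda_k\ne\lambda_l$.

\section{The turbine model}\label{sec.turbine}

Throughout this section Assumption~\ref{ass.prop} holds with
\begin{equation}\label{eq.g0}
1/g_0(s)=ms+d+\frac{\rho}{\tau s+1},\qquad m,d,\rho,\tau>0 .
\end{equation}

\subsection{System frequency}

The steady state is $\bar u/(d+\rho)$. Put
\[
\eta:=\frac12\Big(\frac1\tau+\frac dm\Big),\qquad
\Omega:=\sqrt{\frac{\rho}{m\tau}} .
\]
The poles of $g_0$ are $-\eta\pm\mathrm j\omega_d$, where
\[
\omega_d^2=\frac{d+\rho}{m\tau}-\eta^2
=\Omega^2-\Big(\frac1\tau-\eta\Big)^2 .
\]
The machine is \emph{under-damped} if $\omega_d^2>0$. In that case take
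$\omega_d>0$ and define $\phi\in(-\frac\pi2,\frac\pi2)$ by
\begin{equation}\label{eq.phi}
\Omega\cos\phi=\omega_d,\qquad \Omega\sin\phi=\frac1\tau-\eta .
\end{equation}
Equivalently, $\sin\phi=(m-d\tau)/(2\sqrt{m\tau\rho})$. The next three
propositions are proved in Appendix~\ref{app.time}.

\begin{proposition}[Nadir, {\cite[Prop.~4]{PM}}]\label{prop.nadir}
If the machine is under-damped, the Nadir is attained at
$t_0=(\phi+\frac\pi2)/\omega_d$, and
\begin{equation}\label{eq.nadir}
\|\bar w\|_\infty=\frac{|\bar u|}{d+\rho}
\Big(1+\sqrt{\frac{\tau\rho}{m}}\;e^{-\eta t_0}\Big).
\end{equation}
\end{proposition}

Formulas of this type for second-order frequency response models go back
at least to \cite{AM}. Each of $\eta$, $\omega_d$ and $\phi$ depends on
$m$, so the effect of inertia is hard to see in \eqref{eq.nadir}. It is
plain in the following form.

\begin{proposition}[Inertia, cf.\ {\cite[Prop.~5]{PM}}]\label{prop.mono}
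Let the machine be under-damped, and let $v$ be its impulse response.
Then $v>0$ on $[0,t_0)$ and, with $\bar u,d,\rho,\tau$ fixed,
\begin{equation}\label{eq.sens}
\frac{\partial}{\partial m}\|\bar w\|_\infty
=-|\bar u|\int_0^{t_0}v(t)\,v(t_0-t)\,dt .
\end{equation}
This derivative is strictly negative whenever $\bar u\ne0$.
\end{proposition}

\begin{proposition}[RoCoF, cf.\ {\cite[Prop.~6]{PM}}]\label{prop.rocof}
Whether or not the machine is under-damped,
$\|\dot{\bar w}\|_\infty=|\bar u|/m$, and this value is attained at
$t=0^+$.
\end{proposition}

\subsection{Synchronization cost}

Fix $k,l\ge1$ and write
\begin{gather*}
\sigma=\tfrac12(\lambda_k+\lambda_l),\qquad
\delta=\tfrac12(\lambda_k-\lambda_l),\\
\alpha=m\tau,\qquad \beta=m+d\tau,\qquad c=d+\rho+\sigma\tau,\\
H=\beta c-\alpha\sigma=\beta(d+\rho)+d\sigma\tau^2>0 .
\end{gather*}

\begin{proposition}[cf.\ {\cite[App.~A]{PM}}]\label{prop.ip}
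For the machine \eqref{eq.g0}, and also when $\rho=0$,
\begin{equation}\label{eq.ip}
\ip{h_k}{h_l}=\frac{(\beta+\sigma\tau^2)H-d\tau^4\delta^2}{2D},
\end{equation}
where
\[
D=\sigma H^2
+\delta^2\big[(\beta+c\tau)(\beta^2+\alpha\sigma\tau)-2\beta\tau H\big]
-\alpha\tau^3\delta^4
\]
is nonzero.
\end{proposition}

The proof is in Appendix~\ref{app.ip}. When expanded, the numerator and
denominator of \eqref{eq.ip} are one quarter of the two polynomials
printed in \cite[App.~A]{PM}. The special cases discussed there can be
read off directly.
\begin{itemize}
\item For $k=l$ we have $\delta=0$, so
\[
\|h_k\|_2^2=\frac{\beta+\lambda_k\tau^2}
{2\lambda_k\,[\beta(d+\rho)+d\lambda_k\tau^2]} .
\]
For $\rho>0$ this decreases with $m$, to the limit
$1/(2\lambda_k(d+\rho))$.
\item For $\delta\ne0$ and $m\to\infty$, the numerator of \eqref{eq.ip}
is asymptotic to $(d+\rho)m^2$, and $D$ to $\delta^2m^3$. Hence
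\[
\ip{h_k}{h_l}\sim\frac{2(d+\rho)}{m(\lambda_k-\lambda_l)^2}.
\]
\item For $m\to0$ we have $\alpha\to0$, $\beta\to d\tau$ and
$H\to d\tau c$. Hence
\[
\ip{h_k}{h_l}\to
\frac{c(d+\sigma\tau)-\tau^2\delta^2}
{2d\,[\sigma c^2-\tau\delta^2(\rho+\sigma\tau)]}.
\]
\end{itemize}

\section{Machines that are not proportional}\label{sec.nonprop}

We now keep only Assumption~\ref{ass.spr}. For $s\in\mathbb C_+$,
$s\ne0$, the matrix $Z+L/s$ has positive definite Hermitian part by
\eqref{eq.pos}. So the transfer matrix $T:=(Z+L/s)^{-1}$ exists there.
Define
\[
\bar g:=\Big(\sum_i\frac1{g_i}\Big)^{-1},\qquad
Q:=I-\bar g\,\one\one^TZ .
\]
By \eqref{eq.pos}, $Z$, $\bar g$ and $Q$ are continuous on $\mathbb C_+$.
None of them depends on $L$. Let $\mu$ be the smallest positive eigenvalue
of $L$, and let $\|\cdot\|$ be the spectral norm.

\begin{proposition}\label{prop.nonprop}
Under Assumption~\ref{ass.spr}, if $s\in\mathbb C_+\setminus\{0\}$ and
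$\mu>|s|\,\|Q(s)\|\,\|Z(s)\|$, then
\begin{equation}\label{eq.bound}
\big\|T(s)-\bar g(s)\one\one^T\big\|\le
\frac{|s|\,\|Q(s)\|^2}{\mu-|s|\,\|Q(s)\|\,\|Z(s)\|} .
\end{equation}
\end{proposition}

\begin{proof}
Put $E=T-\bar g\one\one^T$. Summing the rows of $(Z+L/s)T=I$ gives
$\one^TZT=\one^T$, and therefore $E=QT$. Since $Q\one=0$, we have
$Q=QL^\dagger L$, where $L^\dagger$ is the pseudoinverse. Also
$LT=s(I-ZT)=s(Q^T-ZE)$. Together these give
\[
E=s\,QL^\dagger\,(Q^T-ZE).
\]
Take norms, use $\|L^\dagger\|=1/\mu$ and $\|Q^T\|=\|Q\|$, and solve for
$\|E\|$.
\end{proof}

Both conclusions of \cite[Sec.~VI]{PM} follow from this bound.

\subsection{Steady state}

Letting $s\to0$ in \eqref{eq.bound} shows that the rational matrix $T$ has
no pole at the origin, and that $T(0)=\bar g(0)\one\one^T$. Moreover
$T=(I+Z^{-1}L/s)^{-1}Z^{-1}$ is proper. So $T$ is stable, and after a step
every bus frequency converges to $\bar g(0)\sum_iu_{0i}$. For the two
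examples this is
\[
\frac{\sum_iu_{0i}}{\sum_i(d_i+\rho_i)},
\]
with $\rho_i=0$ in the swing model.

\subsection{High connectivity}

Keep the machines fixed and let $\mu\to\infty$. By \eqref{eq.bound},
$T\to\bar g\one\one^T$ uniformly on compact subsets of $\mathbb C_+$. This
covers the limit $\lambda_1\to\infty$ taken in \cite{PM}, for any fixed
ratings, because $\mu\ge\lambda_1\min_if_i$ by the Courant--Fischer
theorem.

For arbitrary swing machines, $\bar g=g_0/\sum_if_i$, where $g_0$ is the
swing machine with $m=\sum_im_i/\sum_if_i$ and $d=\sum_id_i/\sum_if_i$.
This is the limit found in \cite{PM}. For turbines with unequal time
constants the limit is still $\bar g\one\one^T$, but $\bar g$ is then of
higher order than \eqref{eq.g0}.

\begin{remark}
The identification of the limit $\bar g$ for general machines, and a bound
of the form \eqref{eq.bound}, are due to Min, Pates and Mallada
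\cite{MPM21,MPM23}. If $n|\bar g|\le M_1$ and $\|Z\|\le M_2$, then
$\|Q\|\le1+M_1M_2$. Substituting this into \eqref{eq.bound} gives the
estimate of \cite[Lemma~1]{MPM23} for the coupling $1/s$, with the same
constants.
\end{remark}

\section{Conclusions}\label{sec.concl}

The decomposition of Paganini and Mallada and its closed-form metrics can
be derived by hand, with no case analysis and no block matrix inversion.
For the turbine model the proofs also explain the two effects of inertia.
The RoCoF is largest at the start because the differentiated system can
only lose energy. The under-damped Nadir falls as inertia grows because,
to first order, added inertia acts as an input that opposes the motion all
the way to the first peak.

\appendices

\section{The inner products}\label{app.ip}

\begin{proof}[Proof of Proposition~\ref{prop.ip}]
Let $P_k=(\tau s+1)(s/g_0+\lambda_k)$, so that $h_k=(\tau s+1)/P_k$. The
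cubic $P_k$ has leading coefficient $\alpha$. It has no zero in
$\mathbb C_+$, by the proof of Theorem~\ref{thm.main}. Let $a$ and $b$ be
the impulse responses of $1/P_k$ and $1/P_l$. They decay exponentially
with all their derivatives, and for $t>0$
\begin{align}
\alpha a'''+\beta a''+(c+\delta\tau)a'+(\sigma+\delta)a&=0,\label{eq.a}\\
\alpha b'''+\beta b''+(c-\delta\tau)b'+(\sigma-\delta)b&=0.\label{eq.b}
\end{align}
At $t=0^+$ we have $a=a'=b=b'=0$ and $a''=b''=1/\alpha$.

Put $M_j=\ip{a^{(j)}}{b}$. Integration by parts gives
\[
\ip{a^{(i)}}{b^{(j)}}=(-1)^jM_{i+j}\qquad(i+j\le4),
\]
since every boundary term has a factor $a$, $a'$, $b$ or $b'$. It also
gives $\ip{a'''}{b''}+\ip{a''}{b'''}=-1/\alpha^2$. In particular
\begin{equation}\label{eq.target}
\ip{h_k}{h_l}=\ip{a+\tau a'}{b+\tau b'}=M_0-\tau^2M_2 .
\end{equation}

Define
\begin{align*}
e_j&=\beta M_{j+2}+\delta\tau M_{j+1}+\sigma M_j,\\
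o_j&=\alpha M_{j+3}+cM_{j+1}+\delta M_j .
\end{align*}
Pair \eqref{eq.a} with $b^{(j)}$ and \eqref{eq.b} with $a^{(j)}$. For
$j=0,1$ the two results are $e_j+o_j=0$ and $e_j-o_j=0$. For $j=2$ their
sum is $2e_2-1/\alpha=0$. Thus
\[
e_0=e_1=o_0=o_1=0,\qquad \alpha e_2=\tfrac12 .
\]
The three combinations $e_0$, $\beta o_0-\alpha e_1$ and
$\beta o_1-\alpha e_2+\delta\tau o_0$ do not contain $M_3$ or $M_4$. They
read
\[
\begin{bmatrix}
\sigma&\delta\tau&\beta\\
\delta\beta&H&-\delta\alpha\tau\\
\delta^2\tau&\delta(\beta+c\tau)&H
\end{bmatrix}
\begin{bmatrix}M_0\\M_1\\M_2\end{bmatrix}
=\begin{bmatrix}0\\0\\-\frac12\end{bmatrix}.
\]
The cofactors of the last row are
\begin{gather*}
C_0=-(\beta H+\alpha\tau^2\delta^2),\qquad
C_1=\delta(\beta^2+\alpha\sigma\tau),\\
C_2=\sigma H-\beta\tau\delta^2 .
\end{gather*}
So the determinant is $\delta^2\tau C_0+\delta(\beta+c\tau)C_1+HC_2=D$.
Multiplying the system by the adjugate gives $DM_j=-C_j/2$ for $j=0,1,2$.
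Since $C_0<0$, this forces $D\ne0$. By \eqref{eq.target},
\[
\ip{h_k}{h_l}=\frac{\tau^2C_2-C_0}{2D},
\]
which is \eqref{eq.ip} because $\alpha-\beta\tau=-d\tau^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.swing}]
With $\rho=0$ the machine \eqref{eq.g0} is the swing machine for every
$\tau>0$, so we may let $\tau\to0$ in \eqref{eq.ip}. Then $\beta\to m$,
$H\to md$ and $D\to m^2(\sigma d^2+m\delta^2)$. The limit is
$d/(2\sigma d^2+2m\delta^2)$, which is \eqref{eq.ipswing}.
\end{proof}

\section{RoCoF and Nadir}\label{app.time}

Write $y=h_0$, so that $\bar w=\bar uy$. By \eqref{eq.g0},
\begin{equation}\label{eq.step}
m\dot y=1-dy-q,\qquad \tau\dot q=\rho y-q,
\end{equation}
with $y(0)=q(0)=0$. The impulse response of $g_0$ is $v=\dot y$. With
$p=\dot q$ it satisfies
\begin{equation}\label{eq.imp}
m\dot v=-dv-p,\qquad \tau\dot p=\rho v-p,
\end{equation}
with $v(0)=1/m$ and $p(0)=0$.

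\begin{proof}[Proof of Proposition~\ref{prop.rocof}]
By \eqref{eq.imp},
\[
\frac{d}{dt}\big(\rho mv^2+\tau p^2\big)=-2\rho d\,v^2-2p^2\le0 .
\]
Since $p(0)=0$, it follows that $|v(t)|\le v(0)=1/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.nadir}]
The system \eqref{eq.imp} has poles $-\eta\pm\mathrm j\omega_d$, and
$p(0)=0$, $\dot p(0)=\Omega^2$. This determines $p$, and then
$v=(\tau\dot p+p)/\rho$. By \eqref{eq.phi},
\[
p=\frac{\Omega e^{-\eta t}\sin\omega_dt}{\cos\phi},\qquad
v=\frac{e^{-\eta t}\cos(\omega_dt-\phi)}{m\cos\phi}.
\]
So $v>0$ on $[0,t_0)$. The zeros of $v$ are $t_\nu=t_0+\nu\pi/\omega_d$
for $\nu=0,1,\dots$, and $p(t_\nu)=(-1)^\nu\Omega e^{-\eta t_\nu}$.
Subtracting the two equations in \eqref{eq.step} gives
$(d+\rho)y=1-mv+\tau p$. Therefore
\[
(d+\rho)\,y(t_\nu)=1+(-1)^\nu\tau\Omega\,e^{-\eta t_\nu}.
\]
The modulus of this is largest for $\nu=0$. Since $y(0)=0$ and $y$ is
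monotone between zeros of $v$, we get $\|y\|_\infty=y(t_0)$. This is
\eqref{eq.nadir}, as $\tau\Omega=\sqrt{\tau\rho/m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.mono}]
Differentiate \eqref{eq.step} with respect to $m$. The pair
$(\partial_my,\partial_mq)$ starts at zero and solves the same equations,
with the input $1$ replaced by $-v$. Hence $\partial_my=-v*v$.

The peak time $t_0$ is a smooth function of $m$ on the open set where the
machine is under-damped. Its variation contributes nothing, because
$\dot y(t_0)=0$. So
\[
\frac{\partial}{\partial m}\|y\|_\infty=-(v*v)(t_0),
\]
which is \eqref{eq.sens}. Both factors of the integrand are positive on
$(0,t_0)$, as shown in the preceding proof.
\end{proof}

\end{document}
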